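\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[subsection]
\numberwithin{equation}{section}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\M}{\mathbf{M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title[Dimension-free duality]{On dimension-free duality for ramified optimal transportation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 49Q22, 49Q20; Secondary 30L05, 90C27}
\keywords{optimal transport path, ramified optimal transportation, Kantorovich--Rubinstein duality, transport dimension}

\begin{abstract}
We prove a duality theorem of Kantorovich--Rubinstein type for ramified optimal transportation in every complete separable metric space. For $0<\alpha<1$, the cost $d_\alpha(\mu,\nu)$ agrees, up to a factor $C/(1-\alpha)$, with an expression built from the level sets of Lipschitz functions. Here $C$ is an absolute constant, and the order of the factor is optimal. For every concave sublinear cost we determine the best factor up to an absolute constant, and so characterize the costs for which this duality is dimension-free. As consequences, we obtain a necessary and sufficient condition for two measures to be joined at finite cost, also in infinite dimensions, and a formula for the transport dimension of a pair of measures.
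\end{abstract}

\maketitle

\section{Introduction}

Ramified optimal transportation models networks in which it pays to move mass in bulk \cite{xia1,msm,book}. Carrying a mass $w$ over a distance $l$ costs $w^\alpha l$, where $0<\alpha<1$, and $d_\alpha(\mu,\nu)$ is the least cost of a network carrying $\mu$ to $\nu$. This cost can be infinite even for compactly supported measures. Which pairs of measures can be joined at finite cost, and what forces the cost to be large?

Devillanova and Solimini \cite{DS}, and then Xia and Vershynina \cite{XV}, studied this question when $\nu$ is a Dirac mass. They bounded the critical value of $\frac1{1-\alpha}$ by dimensions of $\mu$ of Hausdorff and Minkowski type, and Xia \cite{xia2} extended the bounds to geodesic spaces. The lower bound in \cite{XV} comes from slicing: a network must carry the mass $|\mu(B)-\nu(B)|$ across the boundary of a ball $B$, and one integrates over the radius. When $\alpha=1$, the Kantorovich--Rubinstein theorem says that slicing along the level sets of Lipschitz functions recovers the cost, in any metric space.

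In this article, we show that this remains true for $\alpha<1$, up to a factor which does not depend on the space. Let
\begin{equation*}
\phi_t=\sup\sum_i\int_{\mathbb R}\min\big\{|\mu(f_i>s)-\nu(f_i>s)|,\,t\big\}\,ds,
\end{equation*}
where the supremum is over finite families of functions with $\sum_i|f_i(x)-f_i(y)|\le d(x,y)$, and let
\begin{equation*}
d_\alpha^*(\mu,\nu)=\alpha(1-\alpha)\int_0^\infty t^{\alpha-2}\phi_t\,dt .
\end{equation*}
Theorem \ref{main} shows that, for measures with finite first moments on any complete separable metric space,
\begin{equation}\label{intro}
d_\alpha^*(\mu,\nu)\le d_\alpha(\mu,\nu)\le\frac{C}{1-\alpha}\,d_\alpha^*(\mu,\nu)
\end{equation}
with an absolute constant $C$. Thus the cost is finite exactly when the integral converges. No doubling or curvature condition is needed.

For a general concave sublinear cost $h(w)$ in place of $w^\alpha$, the factor $\frac1{1-\alpha}$ becomes
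\begin{equation}\label{A}
A(h)=\sup_{w>0}\frac{w}{h(w)}\int_w^\infty\frac{h(s)}{s^2}\,ds .
\end{equation}
By theorem \ref{sharp}, this is the best factor for every $h$, up to an absolute constant. So the duality is dimension-free if and only if $A(h)<\infty$, and (\ref{intro}) cannot be improved to an identity. Moreover, a single family $(f_i)$, used without truncation, already detects the critical exponent of a pair of measures, although it can fail at the critical exponent itself.

Several kinds of duality have been studied for this problem. Calibrations \cite{MM} and a convex lifting in the plane \cite{BRW} give lower bounds, which can certify particular networks. The convex duality of \cite{LSW} relates branched transport to urban planning, another minimization problem. On a space with $n$ points, tree embeddings \cite{AA,FRT} give a converse to the slicing estimate with a factor $O(\log n)$. Talwar \cite{Talwar} obtained a constant factor for a different linear program, when there is a single sink. The closest precedent for (\ref{intro}) is the case $\alpha=0$ on finite spaces, where Goemans and Williamson \cite{GW} showed that packing cuts recovers the cost within a factor $2$. Our proof borrows several techniques from combinatorial optimization, which are credited where they are used.

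\textbf{Organization of the paper.} In section 2, we reduce the problem to the truncated costs $\min\{w,t\}$, and we convert the supremum over functions into a system of edge capacities. Section 3 contains the main step, which builds a transport path from such capacities. In section 4, we pass to arbitrary measures and prove the duality theorem and its sharpness. Section 5 treats the transport dimension of a pair of measures.

\section{Transport paths and potentials on a metric space}

Throughout, $(X,d)$ is a complete separable metric space and $B(x,r)$ is a closed ball. The letters $C,c$ denote positive absolute constants which may change from line to line. Measures are finite Borel measures with finite first moment, and \emph{atomic} means finitely supported. Let $\mathcal M_0(X)$ be the space of signed measures $\sigma$ with $\sigma(X)=0$, normed by the Wasserstein distance $\|\sigma\|=W_1(\sigma^+,\sigma^-)$. Its atomic elements are dense.

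\subsection{Transport paths}

\begin{definition}
A \textbf{transport path} $G$ is a finite directed graph with vertices in $X$ and a weight $w(e)>0$ on each edge $e=(e^-,e^+)$. The length of $e$ is $d(e^-,e^+)$, and
\[
\dv G=\sum_e w(e)(\delta_{e^-}-\delta_{e^+}).
\]
For atomic measures $\mathbf a,\mathbf b$ of equal mass, $Path(\mathbf a,\mathbf b)$ is the set of all $G$ with $\dv G=\mathbf a-\mathbf b$.
\end{definition}

We add and subtract transport paths as $1$-chains.

\begin{definition}
A \textbf{cost function} is a nonzero continuous concave function $h:[0,\infty)\to[0,\infty)$ with $h(0)=0$ and $h(w)/w\to0$ as $w\to\infty$. We set
\[
\M_h(G)=\sum_e h(w(e))\,\mathrm{length}(e).
\]
For measures $\mu,\nu$ of equal mass, $d_h(\mu,\nu)$ is the infimum of $\liminf_n\M_h(G_n)$ over all $G_n\in Path(\mathbf a_n,\mathbf b_n)$ with $\mathbf a_n\to\mu$ and $\mathbf b_n\to\nu$ in $W_1$.
\end{definition}

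On a compact convex subset of $\mathbb R^m$ this is the usual definition \cite{xia1,BW}. When $h(w)=w^\alpha$ we use the subscript $\alpha$. We also write $\M_0(G)$ for the total length of $G$, and $\M_1(G)=\sum_e w(e)\,\mathrm{length}(e)$.

A cost function is nondecreasing and subadditive, and
\begin{equation}\label{rep}
h(w)=\int_{(0,\infty)}\min\{w,t\}\,d\lambda_h(t),\qquad\lambda_h=-h''.
\end{equation}
In particular, $d\lambda_\alpha=\alpha(1-\alpha)t^{\alpha-2}dt$. By concavity, one can push mass around an undirected cycle of $G$ until an edge disappears, without raising $\M_h(G)$ (see \cite[Proposition 2.1]{xia1}). So we may minimize over forests. In a forest with divergence $\sigma$, every weight has the form $|\sigma(S)|$ for some set $S$.

Let $\M^t$ be the functional given by the truncated cost $\min\{w,t\}$. For atomic $\sigma\in\mathcal M_0(X)$, set
\[
R_t(\sigma)=\inf\{\M^t(G):\dv G=\sigma\}.
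\]
Since $|R_t(\sigma)-R_t(\sigma')|\le\|\sigma-\sigma'\|$, the function $R_t$ extends continuously to $\mathcal M_0(X)$. It is concave and nondecreasing in $t$, and it tends to $0$ as $t\to0$. Also, $R_t(\mu-\nu)=\|\mu-\nu\|$ once $t\ge\mu(X)$. Hence $R_t(\sigma)/t$ is nonincreasing, and $R_t(\sigma)>0$ when $\sigma\neq0$.

\subsection{Reduction to truncated costs}

\begin{lemma}\label{both}
Suppose $\dv G=\dv G'$, $\M_0(G)\le l$ and $\M_1(G')\le m$, where $l,m>0$. Then some path $F$ with the same divergence has $\M_0(F)\le3l$ and $\M_1(F)\le3m$.
\end{lemma}

\begin{proof}
Let $\tau=m/l$. Round the weights of $G$ down to multiples of $\tau$, and let $G''$ be the remainder. Then $\M_0(G'')\le l$ and $\M_1(G'')\le m$. The divergence of $G'-G''$ takes values in $\tau\mathbb Z$, and $\M_1(G'-G'')\le2m$. By the integrality theorem for minimum cost flows, some $F'$ with this divergence has weights in $\tau\mathbb N$ and $\M_1(F')\le2m$. Thus $\M_0(F')\le2l$. Take $F=F'+G''$.
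\end{proof}

The choice of thresholds in the next proof is the one used for $K$-divisibility in interpolation theory \cite{BK}. Goel and Post \cite{GP} made a similar choice for networks with a single sink.

\begin{proposition}\label{glue}
For every cost function $h$ and all $\mu,\nu$ of equal mass,
\[
\int R_t(\mu-\nu)\,d\lambda_h(t)\le d_h(\mu,\nu)\le C\int R_t(\mu-\nu)\,d\lambda_h(t).
\]
\end{proposition}

\begin{proof}
The first inequality follows from (\ref{rep}) and Fatou's lemma. For the second, let $\sigma=\mu-\nu\ne0$ and $R(t)=R_t(\sigma)$.

Case 1: $\mu$ and $\nu$ are atomic. We construct $F\in Path(\mu,\nu)$ with
\begin{equation}\label{simul}
\M^t(F)\le72R(t)\quad\text{for all }t>0.
\end{equation}
Let $t_0$ be the least positive value of $|\sigma(S)|$. Let $t_{i+1}$ be the least $t$ such that $R(t)\ge2R(t_i)$ and $R(t)/t\le R(t_i)/(2t_i)$. At $t_{i+1}$, one of these two inequalities is an equality. The sequence ends at some $t_n$ with $\|\sigma\|\le2R(t_n)$. Put $t_{n+1}=\infty$ and $R(\infty)=\|\sigma\|$.

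For $i\le n$, take a forest with divergence $\sigma$ and $\M^{t_i}$ cost at most $2R(t_i)$. Write it as $L_i+H_i$, where $H_i$ consists of the edges of weight at least $t_i$. Note that $L_0=0$. Let $H_{n+1}=0$, and let $L_{n+1}$ have divergence $\sigma$ and $\M_1(L_{n+1})=\|\sigma\|$. Lemma \ref{both}, applied to $H_i-H_{i+1}$ and $L_{i+1}-L_i$, gives paths $F_i$ with
\[
\M^t(F_i)\le12\min\{R(t_{i+1}),\,tR(t_i)/t_i\}.
\]
Their sum $F$ has divergence $\sigma$. Suppose $t_j\le t\le t_{j+1}$. By geometric growth, the minima with $i<j$ add up to at most $2R(t)$, and so do those with $i>j$. The minimum with $i=j$ is at most $2R(t)$, by the equality at $t_{j+1}$, or by $\|\sigma\|\le2R(t_n)$ if $j=n$. For $t<t_0$, all the minima add up to at most $2R(t)$. This proves (\ref{simul}).

Case 2: general measures. Let $\tau=\mu(X)/n$. Choose atomic $\mathbf a,\mathbf b$ with
\[
W_1(\mathbf a,\mu)+W_1(\mathbf b,\nu)\le\min\{R(\tau),1/n\}.
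\]
Case 1 gives $F\in Path(\mathbf a,\mathbf b)$ with $\M^t(F)\le144R(t)$ for $t\ge\tau$. Remove the directed cycles of $F$, and decompose it into weighted simple routes from $\mathbf a$ to $\mathbf b$, allowing routes of length zero. Sample $n$ routes independently, in proportion to their weights, and give each the weight $\tau$. The resulting path $G_n\in Path(\mathbf a_n,\mathbf b_n)$ satisfies
\[
\mathbb E\,\M^t(G_n)\le144R(t)\quad\text{for all }t>0.
\]
For $t\ge\tau$ this is Jensen's inequality. For $t<\tau$ it follows from $\M^t(G_n)=\frac t\tau\M^\tau(G_n)$. By the convergence of empirical measures, the expectation of $W_1(\mathbf a_n,\mu)+W_1(\mathbf b_n,\nu)$ tends to $0$. Now integrate against $\lambda_h$, and choose samples by Markov's inequality.
\end{proof}

The next lemma allows us to change the ambient space. Its proof is the random retraction argument of \cite{CKR,LN}, applied to a tree.

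\begin{lemma}\label{steiner}
Let $G$ be a forest whose divergence is supported in a finite set $T$, and let $t>0$. Then some path $G'$ with vertices in $T$ has $\dv G'=\dv G$ and $\M^t(G')\le C\M^t(G)$.
\end{lemma}

\begin{proof}
Work in one component of $G$, with its path metric and a chosen root. Its leaves lie in $T$. Let $D(v)$ be the distance from a vertex $v$ to $T$. Choose $\theta\in[0,2^N]$ and $\beta\in[0,1]$ uniformly and independently, with $N$ large. For an integer $k\le N$, delete the edges whose range of depths meets $\theta+2^k\mathbb Z$. Call the remaining components $k$-parts. They have diameter at most $2^{k+1}$, and an edge of length $l$ is deleted with probability at most $l/2^k$.

Put $r(v)=v$ on $T$. For other vertices, let $k(v)=\lfloor\log_2D(v)+\beta\rfloor$, and let $r(v)$ be the point of $T$ nearest to the $k(v)$-part of $v$, with ties broken by a fixed order. Then $r(v)$ is within $5D(v)$ of $v$. For an edge $uv$ of length $l$, we therefore have $d(r(u),r(v))\le10D(u)+6l$. If $l<D(u)/2$, then $r(u)\ne r(v)$ has probability at most $Cl/D(u)$. In all cases, $\mathbb E\,d(r(u),r(v))\le Cl$. Let $G'$ be the image of $G$ under a suitable $r$.
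\end{proof}

\subsection{Potentials and capacities}

\begin{definition}
A \textbf{potential} is a finite family of functions $f_i:X\to\mathbb R$ with $\sum_i|f_i(x)-f_i(y)|\le d(x,y)$ for all $x,y\in X$. For $\sigma\in\mathcal M_0(X)$, let
\[
\Phi_h(\sigma)=\sup\sum_i\int_{\mathbb R}h\big(|\sigma(f_i>s)|\big)\,ds,
\]
where the supremum is over all potentials. We write $\phi_t$ for $\Phi_h$ when $h(w)=\min\{w,t\}$. The \textbf{dual cost} is
\[
d_h^*(\mu,\nu)=\int\phi_t(\mu-\nu)\,d\lambda_h(t).
\]
\end{definition}

Integrating against a coupling of $\sigma^+$ and $\sigma^-$ gives $\sum_i\int|\sigma(f_i>s)|\,ds\le\|\sigma\|$. Hence
\begin{equation}\label{lip}
|\Phi_h(\sigma)-\Phi_h(\sigma')|\le\mathrm{Lip}(h)\,\|\sigma-\sigma'\|
\end{equation}
whenever $h$ is Lipschitz.

\begin{lemma}\label{weak}
We have $\phi_t\le R_t$ and $\Phi_h(\mu-\nu)\le d_h^*(\mu,\nu)\le d_h(\mu,\nu)$.
\end{lemma}

\begin{proof}
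If $\dv G=\sigma$, then $\min\{|\sigma(S)|,t\}$ is at most the sum of $\min\{w(e),t\}$ over the edges with exactly one endpoint in $S$. Take $S=\{f_i>s\}$, integrate in $s$, and sum over $i$. This gives $\phi_t\le R_t$ for atomic $\sigma$, and (\ref{lip}) extends it to all $\sigma$. The rest follows from (\ref{rep}) and proposition \ref{glue}.
\end{proof}

A \emph{capacity} on a finite graph is a function $g\ge0$ on its undirected edges. For a set $S$ of vertices, $g(\partial S)$ is the total capacity of the edges with exactly one endpoint in $S$. We view a finite metric space as a complete graph.

\begin{lemma}\label{lp}
Let $\sigma\in\mathcal M_0(X)$ be atomic, and let $\delta>0$. There are a finite set $Y\subset X$ containing the support of $\sigma$ and a capacity $g$ on $Y$ such that
\[
g(\partial S)\ge h(|\sigma(S)|)\ \text{ for all }S\subset Y,\qquad\sum_{xy}g(xy)\,d(x,y)\le\Phi_h(\sigma)+\delta .
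\]
\end{lemma}

\begin{proof}
Suppose not, and let $T$ be the support of $\sigma$. By linear programming duality, for every finite $Y\supset T$ there are numbers $c_S\ge0$, for $S\subset Y$, such that
\[
\sum_Sc_S|1_S(x)-1_S(y)|\le d(x,y)\ \text{ on }Y,\qquad\sum_Sc_S\,h(|\sigma(S)|)>\Phi_h(\sigma)+\delta .
\]
For each nonempty proper subset $I$ of $T$, let $f_I=\sum_{S\cap T=I}c_S1_S$. This family is a potential on $Y$, with values in $[0,\diam T]$. The sum $\sum_I\int h(|\sigma(f_I>s)|)\,ds$ exceeds $\Phi_h(\sigma)+\delta$, and it depends continuously on the values of the $f_I$ on $T$. By Tychonoff's theorem, these families have a pointwise cluster point as $Y$ increases. The cluster point is a potential on $X$, and this contradicts the definition of $\Phi_h$.
\end{proof}

\section{From capacities to transport paths}

\subsection{The key estimate}

\begin{theorem}\label{round}
There is an absolute constant $K$ with the following property. Let $Y$ be a finite metric space, $\sigma\in\mathcal M_0(Y)$ and $0<\eps\le\frac12$. If a capacity $g$ on $Y$ satisfies
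\begin{equation}\label{hyp}
g(\partial S)\ge\frac K\eps\min\{|\sigma(S)|,1\}^{1-\eps}\quad\text{for all }S,
\end{equation}
then $R_1(\sigma)\le C\sum_{xy}g(xy)\,d(x,y)$.
\end{theorem}

The proof occupies this section. We first build a short network of links, which joins the places where $g$ is dense. What remains is a Monge--Kantorovich problem, and by duality we must bound $\sigma$ on certain level sets. We do so by dividing these sets into pieces with small boundaries. In a space of large dimension, this creates a large total boundary. However, most of it belongs to very small pieces, and the exponent $1-\eps$ in (\ref{hyp}) pays for those.

We use two classical results on a finite connected graph with a capacity $g$. Call two vertices \emph{equivalent} if $g(\partial S)\ge1$ for every $S$ containing exactly one of them.

\begin{enumerate}
\item[(GH)] The equivalence classes are the nodes of a tree such that, for each tree edge, the union $S$ of the classes on either side has $g(\partial S)<1$. This is the Gomory--Hu tree \cite{GH}, with its edges of value at least $1$ contracted.
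\item[(SF)] For any edge lengths $l\ge0$, some set of edges of total length at most $2\sum_eg(e)l(e)$ connects every two equivalent vertices \cite{AKR,GW}.
\end{enumerate}

We may assume that $|Y|\ge2$ and $g>0$. Multiply all distances by a large number $N$. Subdivide each edge into edges of length in $[\frac12,1]$, which inherit its capacity. Call the new graph $(V,E)$, let $d$ be its path metric, and put $|g|=\sum_{e\in E}g(e)$. Condition (\ref{hyp}) still holds for all $S\subset V$. A transport path in $V$ can be rerouted along the edges of $E$ at no extra cost. If its divergence is $\sigma$, it is then constant along each original edge. So it is enough to prove that, in $V$,
\begin{equation}\label{goal}
R_1(\sigma)\le C|g|+C|\sigma|(V).
\end{equation}
Indeed, the theorem follows on dividing by $N$ and letting $N\to\infty$.

We say that a set \emph{splits} another set if it contains some, but not all, of its points.

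\subsection{Hubs and links}

The following construction is modeled on Arora's patching \cite{Arora} and on the removal of dense balls in \cite{BGK}. Let $r_j=1000^j$, and fix $J\ge3$ with $r_J\ge\diam V$.

An \emph{object} $o$ has a center $x_o\in V$, a size $s_o$, a weight $g_o$ and a generation. Its \emph{ball} is $B_o=B(x_o,s_o)$, and its \emph{volume} is $g_os_o$. Each edge $e$ is an object of generation $0$, centered at one of its endpoints, with size $1$ and weight $g(e)$. The other objects are \emph{hubs}. A hub of generation $j\ge1$ has size $10r_j$ and weight $1$. Thus objects of generation less than $j$ have size at most $r_j/100$.

At the start, all edges are alive and there are no hubs. For $j=1,\dots,J$, step $j$ goes as follows.
\begin{enumerate}
\item Call $x\in V$ dense if the living objects centered in $B(x,r_j)$ have total volume greater than $20r_j$. If $j<J$, let $Z_j$ be a maximal set of dense points with mutual distances greater than $2r_j$. Let $Z_J$ consist of one arbitrary point.
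\item Choose $\theta_j\in[4r_j,5r_j]$ uniformly and independently of the past. Put $D_j=\{x:d(x,Z_j)\le\theta_j\}$.
\item Every living object with $B_o\subset D_j$ dies. Then a living hub of generation $j$ is created at each point of $Z_j$.
\end{enumerate}
Note that $D_J=V$. Sums over objects will omit the last hub.

Let $o$ be an object of generation $i<J$. Take the first $j>i$ with $d(x_o,Z_j)\le6r_j$, and let the \emph{parent} $p(o)$ be a nearest hub of generation $j$. Then $B_o\subset B_{p(o)}$. We say that $o$ is \emph{hit} at a step $j>i$ if $D_j$ splits $B_o$. In that case, $p(o)$ has generation at most $j$. Let $N_o$ be the number of steps at which $o$ is hit.

\begin{lemma}\label{hubs}
\begin{enumerate}
\item[(a)] The total volume of all objects is at most $2|g|$.
\item[(b)] Let $1\le i<J$ and $x\in V$. The objects of generation less than $i$ which survive step $i$ and are centered in $B(x,r_i)$ have total volume at most $20r_i$.
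\item[(c)] For some choice of the radii $\theta_j$, we have $\sum_og_oN_os_{p(o)}\le C|g|$.
\end{enumerate}
\end{lemma}

\begin{proof}
At a step $j<J$, every living object centered within $3r_j$ of $Z_j$ dies. Every dense point is within $2r_j$ of $Z_j$, which gives (b). The balls $B(z,r_j)$, for $z\in Z_j$, are disjoint. So the new hubs have at most half of the volume which dies at step $j$, and (a) follows.

Given everything before the choice of $\theta_j$, an object $o$ is hit at step $j$ with probability at most $2s_o/r_j$. Suppose its parent has generation $j_0$. Then $o$ is not hit before step $j_0$, and $j_0$ is known before $\theta_{j_0}$ is chosen. At that moment, the conditional expectation of $N_os_{p(o)}$ is at most
\[
10r_{j_0}\sum_{j\ge j_0}2s_o/r_j\le21s_o .
\]
Together with (a), this proves (c).
\end{proof}

Fix radii as in (c). We now join some pairs of centers by \emph{links}, the length of a link being the distance between its ends. For each $j$, take a spanning forest of the graph which joins points of $Z_j$ at distance at most $20r_j$. Also join each hub which is ever hit to its parent. By lemma \ref{hubs}, the links have total length at most $C|g|$. Two points, or hubs, are \emph{linked} if a chain of links connects them. Let $d'$ be the pseudometric obtained from $d$ by giving all links length zero.

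Let $\pi_0$ be the identity of $V$. For $x\in D_j$, let $\pi_jx$ be a nearest point of $Z_j$, regarded also as a hub of generation $j$. For $x\notin D_j$, let $\pi_jx=\pi_{j-1}x$.

\begin{lemma}\label{linked}
Suppose a hub $z$ has generation $j$ or is hit at step $j$. Then $z$ is linked to $\pi_jy$ for every $y\in B_z\cap D_j$.
\end{lemma}

\begin{proof}
If $z$ is hit at step $j$, then its parent either has generation $j$ or is also hit at step $j$. By induction, $z$ is linked to a hub $z'$ of generation $j$ with $B_z\subset B_{z'}$. The distance from $z'$ to $\pi_jy$ is at most $15r_j$, so these two are linked.
\end{proof}

Let $u:V\to\mathbb R$ be $1$-Lipschitz for $d'$, and put
\[
v_j=u\circ\pi_{j-1}-u\circ\pi_j .
\]
Then $v_j=0$ outside $D_j$, $|v_j|\le10r_j$, and $u-\sum_{j\le J}v_j$ is constant. To an edge $e=xy$ with $x\in D_j$ we assign the pair of points
\begin{equation}\label{pair}
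(\pi_{j-1}x,\pi_{j-1}y)\ \text{ if }y\in D_j,\qquad(\pi_{j-1}x,\pi_jx)\ \text{ if }y\notin D_j .
\end{equation}
In the first case, $\pi_jx$ and $\pi_jy$ are linked. So in both cases $|v_j(x)-v_j(y)|$ is the oscillation of $u$ on this pair. Let $l_j(e)$ be the $d'$-distance of the pair, and let $l_j(e)=0$ if $e$ has no endpoint in $D_j$.

\begin{lemma}\label{lengths}
We have $\sum_j\sum_eg(e)\,l_j(e)\le C|g|$.
\end{lemma}

\begin{proof}
Suppose $e=xy$ dies at step $j_1$. We claim that $\pi_jx$ and $\pi_jy$ are linked for all $j\ge j_1$, and that $l_j(e)=0$ for $j>j_1$. By induction, the only case to check is $x\in D_j$ and $y\notin D_j$. The ball of the hub $\pi_{j-1}x$ contains both $x$ and $y$. So this hub is hit at step $j$, and lemma \ref{linked} links it to $\pi_jx$. This proves the claim.

If $N_e=0$, it follows that $\sum_jl_j(e)=l_{j_1}(e)\le1$. Suppose $N_e\ge1$. Whenever $D_j$ contains an endpoint of $e$ and $j<j_1$, the edge $e$ is hit at step $j$. Then $p(e)$ has generation $j$ or is hit at step $j$. By lemma \ref{linked}, for every $j<j_1$ the point $\pi_jx$ either equals $x$ or is linked to $p(e)$, and likewise for $y$. Hence $l_j(e)\le s_{p(e)}$ for all $j$, and $l_j(e)\ne0$ for at most $N_e+1$ values of $j$. In both cases $\sum_jl_j(e)\le1+2N_es_{p(e)}$. Now use lemma \ref{hubs}(c).
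\end{proof}

\subsection{Saturated sets}

Fix $j$ with $3\le j\le J$. In this subsection and the next, \emph{living} means alive just before step $j$. For a living edge $e$, let $T_e$ be the set of its two endpoints. For a living hub $z$ of generation $i$, let
\[
T_z=B_z\cap(D_i\cup\dots\cup D_{j-1}).
\]
This set contains $x_z$.

\begin{definition}
A subset of $V$ is \textbf{saturated} if it splits $T_z$ for no living hub $z$. The minimal nonempty saturated sets are called \textbf{clusters}.
\end{definition}

The clusters partition $V$. A set which splits a cluster must split some $T_z$ inside it.

\begin{lemma}\label{sat}
\begin{enumerate}
\item[(a)] For $1\le i<j$ and $x\in V$, the set $B(x,r_i)\cap(D_i\cup\dots\cup D_{j-1})$ is empty or lies in a single $T_z$. Hence the sets $T_z$ of generation at least $i$ which meet $B(x,r_i)$ all lie in one cluster.
\item[(b)] The boundary of a saturated set consists of living edges.
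\item[(c)] The function $v_j$ is constant on each cluster.
\end{enumerate}
\end{lemma}

\begin{proof}
For $y\in D_1\cup\dots\cup D_{j-1}$, let $i(y)$ be the last index less than $j$ with $y\in D_{i(y)}$. The hub $\pi_{j-1}y$ has generation $i(y)$ and lies within $5r_{i(y)}$ of $y$. It is living, because its ball contains $y$.

For (a), choose $y$ in the given set with $i(y)$ least, and take $z=\pi_{j-1}y$. The endpoints of a dead edge lie in a common $D_i$, so (a) implies (b).

For (c), let $z$ be a living hub and $y\in T_z$. Either $z$ has generation $i(y)$, or it survived step $i(y)$ and so was hit at that step. By lemma \ref{linked}, $\pi_{j-1}y$ is linked to $z$. If $B_z\subset D_j$, the points $\pi_jy$, for $y\in T_z$, are within $20r_j$ of each other and so are linked. Otherwise, for each $y\in T_z\cap D_j$, lemma \ref{linked} links $\pi_jy$ to $z$, and so $v_j=0$ on $T_z$.
\end{proof}

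\subsection{Loose sets}

\begin{definition}
A saturated set $P$ is \textbf{loose} if each cluster in $P$ lies in a saturated set $W\subset P$ with $g(\partial W)\le3$.
\end{definition}

Let $\Lambda(P)$ be the total volume of the living objects with $T_o\subset P$. Our aim is the following estimate.

\begin{proposition}\label{loose}
If $P$ is loose, then $|\sigma(P)|\le C\big(g(\partial P)+\Lambda(P)/r_j\big)$.
\end{proposition}

Fix a loose set $P$. For each cluster in $P$, fix a set $W$ as in the definition, and call it the \emph{block} of the cluster. Put
\[
M=10^8,\qquad K_0=10^3M,\qquad K=200K_0,\qquad L=1000\cdot100^{1/\eps}.
\]
A \emph{graded partition} of a set $Q\subset P$ is a partition into pieces $Q_a$, possibly empty. Each piece comes with an integer \emph{grade} $k_a\ge1$ and an \emph{envelope} $\widehat Q_a$ such that
\begin{equation}\label{env}
Q_a\subset\widehat Q_a\subset P,\qquad g(\partial\widehat Q_a)\le K_0(10/L)^{k_a-1}.
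\end{equation}
The \emph{energy} of the graded partition is $\sum_a100^{-k_a}g(\partial Q_a)$.

For a saturated set $Q\subset P$ and any $U\subset V$, we use the following notation.
\begin{enumerate}
\item $\omega_Q(U)$ is the capacity of the edges from $Q\cap U$ to $V\setminus Q$.
\item $\cut_Q(U)$ is the total weight of the living objects $o$ such that $T_o\subset Q$ and $U$ splits $T_o$.
\item $Q[U]$ is the union of $Q\cap U$ with the blocks of those clusters in $Q$ which $U$ splits.
\end{enumerate}
The set $Q[U]$ is saturated. By lemma \ref{sat}(b), an edge leaving it either leaves one of these blocks, or is counted in $\omega_Q(U)$, or is a living edge inside $Q$ split by $U$. Therefore
\begin{equation}\label{completion}
g(\partial Q[U])\le\omega_Q(U)+3\cut_Q(U),
\end{equation}
and the edges from $Q\cap Q[U]$ to $Q\setminus Q[U]$ have capacity at most $3\cut_Q(U)$.

The next lemma takes the place of a covering theorem. In each grade, it uses region growing as in \cite{GVY}.

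\begin{lemma}\label{local}
Let $1\le i<j$, and let $Q\subset P$ be saturated. Suppose that $Q$ contains no $T_z$ of generation at least $i$, and that $\omega_Q(B(x,r_i))\le2M$ for all $x\in V$. Then $Q$ has a graded partition of energy at most
\[
C\log L\,\big(g(\partial Q)+\Lambda(Q)/r_i\big).
\]
\end{lemma}

\begin{proof}
Define a measure $\eta$ on $Q$ as follows. Start with $\omega_Q$. For each living object with $T_o\subset Q$, add the mass $g_os_o/r_i$ at its center if it is a hub, and at both of its endpoints if it is an edge. By lemma \ref{hubs}(b),
\[
\eta(Q)\le g(\partial Q)+2\Lambda(Q)/r_i,\qquad\eta(B(x,r_i/2))\le3M\ \text{ for all }x.
\]
Let $\rho_k=10^{-k}r_i$. The \emph{grade} of $x\in Q$ is the least $k\ge1$ with $\eta(B(x,\rho_k))\ge L^{-k}$. Every point $y$ of grade $k$ satisfies
\begin{equation}\label{upper}
\eta(B(y,5\rho_k))\le3ML^{1-k}.
\end{equation}

A hub with $T_z\subset Q$ has size $s_z=\rho_n$ for some $n\ge2$, and it contributes $10^{-n}\ge L^{1-n}$ to $\eta$. So all points of $Q$ within $10s_z$ of $x_z$ have grade less than $n$. Consequently, if $y$ has grade $k$ and $B(y,3\rho_k)$ meets $T_z$, then $k<n$ and $x_z\in B(y,5\rho_k)$. A point of $Q$ lying in no $T_z$ belongs to a living edge, so it has positive $\eta$-mass. Thus every point of $Q$ has a finite grade.

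The radii $\theta$ for which $B(y,\theta)$ splits a given $T_o$ fill an interval of length at most $2s_o$. By (\ref{upper}), for $y$ of grade $k$,
\begin{equation}\label{average}
\int_{2\rho_k}^{3\rho_k}\cut_Q(B(y,\theta))\,d\theta\le6Mr_iL^{1-k}.
\end{equation}

Let $\mathcal N_k$ be a maximal set of points of grade $k$ with mutual distances greater than $2\rho_k$. Then $|\mathcal N_k|L^{-k}\le\eta(Q)$. We treat the points of $\mathcal N_1,\mathcal N_2,\dots$ in this order, and remove one piece from $Q$ for each point. Suppose $y\in\mathcal N_k$ is next, and let $Q'$ be the saturated set which remains. Put
\[
c(\theta)=\cut_{Q'}(B(y,\theta)),\qquad\psi(\theta)=L^{-k}+\frac1{r_i}\int_{2\rho_k}^\theta c(s)\,ds .
\]
By (\ref{average}), $\int_{2\rho_k}^{3\rho_k}c/\psi\le r_i\log(1+6ML)$. Markov's inequality, applied twice, gives $\theta\in[2\rho_k,3\rho_k]$ such that the ball $U=B(y,\theta)$ satisfies
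\begin{equation}\label{good}
\cut_Q(U)\le18M\,10^kL^{1-k},\qquad c(\theta)\le C\,10^k\log L\cdot\psi(\theta).
\end{equation}
Remove the piece $Q'\cap Q'[U]$. Give it the grade $k$ and the envelope $Q[U]$. Condition (\ref{env}) follows from (\ref{completion}), (\ref{upper}) and (\ref{good}). Since each point of grade $k$ is within $2\rho_k$ of $\mathcal N_k$, the pieces exhaust $Q$.

The number $\psi(\theta)-L^{-k}$ is at most $2/r_i$ times the volume of the objects such that $T_o\subset Q'$ and $T_o$ meets $U$. None of these sets $T_o$ is contained in a later remainder. So the sum of the chosen values $\psi(\theta)$ over $\mathcal N_k$ is at most $3\eta(Q)$. The edges from the pieces of grade $k$ to later pieces therefore have total capacity at most $C10^k\log L\cdot\eta(Q)$. Later pieces have grade at least $k$, so the energy is at most
\[
g(\partial Q)+C\log L\cdot\eta(Q)\sum_k10^k100^{-k}.\qedhere
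\]
\end{proof}

\begin{lemma}\label{global}
The set $P$ has a graded partition of energy at most
\[
C\log L\,\big(g(\partial P)+\Lambda(P)/r_j\big).
\]
\end{lemma}

\begin{proof}
Whenever we remove a block, the part of it not removed earlier becomes a piece of grade $1$, with the block as its envelope. First remove the blocks of the clusters in $P$ which contain some $T_z$ of generation at least $j-2$. There are at most $C\Lambda(P)/r_j$ of them. These pieces, together with the remainder $Q$, have total boundary capacity at most $g(\partial P)+C\Lambda(P)/r_j$.

Suppose that $\omega_Q(B(x,r_i))>M$ for some $x$ and some $1\le i\le j-2$. Choose such a pair with $i$ least. By lemmas \ref{sat}(b) and \ref{hubs}(b), we always have $\omega_Q(B(x,r_1))\le20r_2<M$. So $i\ge2$.

By lemma \ref{hubs}(b), the living objects of generation at most $i$ whose sets $T_o$ meet $B(x,2r_i)$ have total volume at most $20r_{i+1}$. Hence, for some $\theta\in[r_i,2r_i]$, those split by $U=B(x,\theta)$ have total weight at most $4\cdot10^4$. Consider the clusters in $Q$ which are split by $U$, or which contain some $T_z$ of generation at least $i-1$ meeting $U$. By lemma \ref{sat}(a), their number is at most
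\[
4\cdot10^4+\frac{20r_{i+1}}{10r_{i-1}}+1<3\cdot10^6 .
\]
Remove their blocks, and let $W$ be the union of these blocks. What is left consists of the two saturated sets
\[
Q_1=(Q\cap U)\setminus W,\qquad Q_2=Q\setminus(U\cup W).
\]
The edges inside $Q$ which have been cut have total capacity at most $10^7$.

Let $b=\omega_Q(U\cup W)>M$. Since $i$ is least, lemma \ref{local} applies to $Q_1$ with the index $i-1$. We have $g(\partial Q_1)\le2b$ and $\Lambda(Q_1)/r_{i-1}\le2\cdot10^7<b$. So $Q\setminus Q_2$ has a graded partition of energy at most $Cb\log L$. On the other hand,
\[
g(\partial Q_2)\le g(\partial Q)-b+10^7\le g(\partial Q)-b/2 .
\]
Replace $Q$ by $Q_2$, and repeat as long as possible. The total energy spent is at most $C\log L$ times the initial value of $g(\partial Q)$. When the process stops, apply lemma \ref{local} to the remainder with the index $j-2$.
\end{proof}

\begin{proof}[Proof of proposition \ref{loose}]
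Keep the grades $k_a$ and the envelopes $\widehat P_a$ given by lemma \ref{global}. Among all partitions of $P$ with $P_a\subset\widehat P_a$, take one of least energy. As in \cite{BFK}, compare it with the partition in which one piece $P_a$ is replaced by $\widehat P_a$, and every other piece $P_b$ by $P_b\setminus\widehat P_a$. The other pieces gain boundary edges of total capacity at most $g(\partial\widehat P_a)$. By minimality, $100^{-k_a}g(\partial P_a)\le2g(\partial\widehat P_a)$. Hence
\[
g(\partial P_a)\le K(1000/L)^{k_a-1}=K\,100^{-(k_a-1)/\eps}.
\]
Now (\ref{hyp}) shows that $|\sigma(P_a)|<1$, and then that
\[
|\sigma(P_a)|\le\Big(\frac{\eps\,g(\partial P_a)}K\Big)^{\frac1{1-\eps}}\le\Big(\frac{\eps\,g(\partial P_a)}K\Big)^{1+\eps}\le\eps\,100^{1-k_a}g(\partial P_a).
\]
Sum over $a$, and use lemma \ref{global} together with $\eps\log L\le C$.
\end{proof}

\subsection{Proof of the key estimate}

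For $3\le j\le J$, form a graph $H_j$ from $(V,E)$ by identifying the points of each cluster, and also all points of $V\setminus D_j$. It inherits the capacity $g$. We identify sets of vertices of $H_j$ with their preimages in $V$, which are saturated. Let $\Lambda_j$ denote $\Lambda(D_j)$, computed just before step $j$. An object counted in $\Lambda_j$ either dies or is hit at step $j$. So lemma \ref{hubs} gives
\begin{equation}\label{volumes}
\sum_j\Lambda_j\le\sum_og_os_o(1+N_o)\le C|g| .
\end{equation}

\begin{lemma}\label{classes}
If $S$ is a union of equivalence classes of $H_j$, then
\[
|\sigma(S)|\le C\big(g(\partial S)+\Lambda_j/r_j\big).
\]
\end{lemma}

\begin{proof}
Root the tree in (GH) at the class containing $V\setminus D_j$, or anywhere if $D_j=V$. Give each node a load, equal to the capacity of the edges of $\partial S$ incident with it. Visit the nodes other than the root, children before parents. If the part of a node's subtree which is still attached has total load at least $2$, detach that part and add $1$ to the load of the parent. Each detachment lowers the attached load by at least $1$. So the number $n$ of detachments is at most $2g(\partial S)$.

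The detached parts, and the part left at the root, partition $V$ into regions $\Omega$. Each region is a full subtree minus some full subtrees. A proper full subtree $S'$ has $g(\partial S')<1$, and so $|\sigma(S')|<1$ by (\ref{hyp}). As $\sigma(V)=0$, we get
\[
\sum_\Omega g(\partial\Omega)\le2n,\qquad\sum_\Omega|\sigma(\Omega)|\le2n .
\]
Let $P_\Omega$ be the one of the sets $\Omega\cap S$ and $\Omega\setminus S$ which avoids the top node of $\Omega$. These sets are disjoint and lie in $D_j$. Moreover, $\sum_\Omega g(\partial P_\Omega)\le Cg(\partial S)$.

Each $P_\Omega$ is loose. Indeed, remove the top node from $\Omega$, and let $W$ be one of the remaining branches. It was not detached, so its load is less than $2$. This load accounts for the edges of $\partial S$ at $W$, and for the boundaries of the subtrees detached from $W$. The tree edge above $W$ contributes less than $1$. So $g(\partial(W\cap P_\Omega))\le3$.

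Since $|\sigma(S\cap\Omega)|\le|\sigma(P_\Omega)|+|\sigma(\Omega)|$, the lemma follows from proposition \ref{loose}.
\end{proof}

\begin{proof}[Proof of theorem \ref{round}]
For each $j\ge3$, apply (SF) to $H_j$ with the lengths $l_j$. For each selected edge $e$, add links of total length $l_j(e)$ so that the two points in (\ref{pair}) become linked. By lemma \ref{lengths}, the old and new links together have length at most $C|g|$.

In $\M^1$, a link costs at most its length, whatever mass it carries. By the Kantorovich--Rubinstein theorem for the pseudometric in which all links are free,
\[
R_1(\sigma)\le C|g|+\sup_u\int u\,d\sigma .
\]
Here $u$ ranges over the $1$-Lipschitz functions which take equal values at the two ends of each link. For such a function $u$, lemma \ref{sat}(c) shows that $v_j$ is a function on $H_j$. It is constant along the selected edges, and hence on each equivalence class. So lemma \ref{classes} applies to its level sets, and for $j\ge3$ it gives
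\[
\int v_j\,d\sigma=\int_{-10r_j}^{10r_j}\sigma(v_j>s)\,ds\le C\sum_eg(e)\,l_j(e)+C\Lambda_j .
\]
The terms with $j=1,2$ are at most $C|\sigma|(V)$. Summing over $j$, we obtain (\ref{goal}) from lemma \ref{lengths} and (\ref{volumes}).
\end{proof}

\section{Duality for arbitrary measures}

\subsection{The estimate for truncated costs}

For $t>0$ and $0<\eps\le\frac12$, consider the cost function
\[
h_{t,\eps}(w)=t^\eps\min\{w,t\}^{1-\eps}.
\]
It is nondecreasing in $\eps$.

\begin{proposition}\label{trunc}
For every $\sigma\in\mathcal M_0(X)$,
\begin{equation}\label{key}
R_t(\sigma)\le\frac C\eps\,\Phi_{h_{t,\eps}}(\sigma).
\end{equation}
\end{proposition}

\begin{proof}
We may assume that $\sigma\ne0$ and that the right-hand side is finite. That side is not continuous in $\sigma$, so the passage from atomic measures takes some care.

Case 1: $\sigma$ is atomic. Take $g$ from lemma \ref{lp} with $h=h_{t,\eps}$. Apply theorem \ref{round} to $\sigma/t$ and $Kg/(\eps t)$.

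Case 2: $R_\tau(\sigma)=o(\tau^\eps)$ as $\tau\to0$. Let $\tau<t$, and choose a path $G$ with
\[
\|\sigma-\dv G\|+\M^\tau(G)\le2R_\tau(\sigma).
\]
Round its weights down to multiples of $\tau$, and let $\sigma'$ be the new divergence. Then $\sigma'$ takes values in $\tau\mathbb Z$, and $\|\sigma-\sigma'\|\le2R_\tau(\sigma)$. On multiples of $\tau$, the function $h_{t,\eps}$ agrees with $\min\{h_{t,\eps}(w),(t/\tau)^\eps w\}$, which has Lipschitz constant $(t/\tau)^\eps$. By case 1 and (\ref{lip}),
\[
R_t(\sigma)\le2R_\tau(\sigma)+\frac C\eps\Big(\Phi_{h_{t,\eps}}(\sigma)+2(t/\tau)^\eps R_\tau(\sigma)\Big).
\]
Let $\tau\to0$.

Case 3: $X$ is a cube in $\ell^\infty_n$. Move $\sigma$ to a grid of mesh $\tau^{1/n}$, and route it along a spanning tree of the grid. This shows that $R_\tau(\sigma)=O(\tau^{1/n})$. So case 2 applies with the exponent $\eps'=\min\{\eps,\frac1{2n}\}$, at every truncation level. For $\tau\le t$ we have
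\[
h_{\tau,\eps'}\le h_{\tau,\eps}\le(\tau/t)^\eps h_{t,\eps},
\]
and therefore $R_\tau(\sigma)=O(\tau^\eps)$. Now case 2 applies with the exponent $\eps/2$. It yields (\ref{key}) with a constant independent of $n$.

Case 4: $X$ is arbitrary. Choose an atomic $\sigma'$ with $\|\sigma-\sigma'\|<\delta$, and let $T=\{x_1,\dots,x_n\}$ be its support. The map
\[
F(x)=\big(\min\{d(x,x_i),\diam T\}\big)_{i\le n}
\]
is $1$-Lipschitz from $X$ into a cube of $\ell_n^\infty$, and it is isometric on $T$. By lemma \ref{steiner},
\[
R_t(\sigma)\le R_t(\sigma')+\delta\le CR_t(F_\#\sigma')+\delta\le CR_t(F_\#\sigma)+C\delta .
\]
Apply case 3 to $F_\#\sigma$. Composition with $F$ turns potentials on the cube into potentials on $X$, so $\Phi_h(F_\#\sigma)\le\Phi_h(\sigma)$ for every $h$. Let $\delta\to0$.
\end{proof}

\subsection{Comparison of the cost and the dual cost}

Recall the number $A(h)\in[1,\infty]$ from (\ref{A}).

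\begin{theorem}\label{main}
Let $h$ be a cost function with $A(h)<\infty$. For every complete separable metric space $X$, and all measures $\mu,\nu$ on $X$ with equal mass and finite first moments,
\[
d_h^*(\mu,\nu)\le d_h(\mu,\nu)\le C\,A(h)\,d_h^*(\mu,\nu),
\]
where $C$ is an absolute constant. In particular, (\ref{intro}) holds for all $0<\alpha<1$.
\end{theorem}

\begin{proof}
The first inequality is lemma \ref{weak}. Let $\sigma=\mu-\nu\ne0$. The function $\phi_t=\phi_t(\sigma)$ is nondecreasing in $t$, and $\phi_t/t$ is nonincreasing. So its least concave majorant $\bar\phi$ satisfies $\bar\phi(t)\le2\phi_t$. As $\phi_t\le R_t$, the function $\bar\phi$ is bounded and tends to $0$ at $0$. Thus it is a cost function. Put $\kappa=\lambda_{\bar\phi}$. By (\ref{rep}) and Fubini's theorem, every cost function $k$ satisfies
\begin{equation}\label{kappa}
d_k^*(\mu,\nu)\le\int\bar\phi\,d\lambda_k=\int k\,d\kappa\le2d_k^*(\mu,\nu).
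\end{equation}

Let $\eps=\frac1{2A(h)}$ and $\tilde h=\int h_{t,\eps}\,d\lambda_h(t)$. By propositions \ref{glue} and \ref{trunc}, lemma \ref{weak} and (\ref{kappa}),
\[
d_h(\mu,\nu)\le\frac C\eps\int\tilde h\,d\kappa .
\]
It remains to show that $\tilde h\le2h$. Let $\Theta(w)=\int_w^\infty h(s)s^{-2}ds$. The definition of $A(h)$ gives $-w\Theta'(w)\ge2\eps\Theta(w)$. So $\Theta(s)\le(w/s)^{2\eps}\Theta(w)$ for $s\ge w$, and integration by parts yields
\[
\int_w^\infty(s/w)^\eps\frac{h(s)}{s^2}\,ds=\Theta(w)+\eps\int_w^\infty(s/w)^\eps\Theta(s)\frac{ds}s\le2\Theta(w).
\]
Since $\lambda_h((s,\infty))=h'(s+)\le h(s)/s$, we conclude that
\begin{align*}
\tilde h(w)-h(w)&=w\int_{(w,\infty)}\big((t/w)^\eps-1\big)\,d\lambda_h(t)\\
&\le\eps w\int_w^\infty(s/w)^\eps\frac{h(s)}{s^2}\,ds\le2\eps w\Theta(w)\le h(w).
\end{align*}
Finally, $A(h)=\frac1{1-\alpha}$ when $h(w)=w^\alpha$.
\end{proof}

\begin{corollary}\label{finite}
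Let $0<\alpha<1$. Then $d_\alpha(\mu,\nu)<\infty$ if and only if
\[
\int_0^1t^{\alpha-2}\phi_t(\mu-\nu)\,dt<\infty .
\]
\end{corollary}

\subsection{Sharpness of the factor}

\begin{theorem}\label{sharp}
For every cost function $h$,
\[
\sup\frac{d_h(\mu,\nu)}{d_h^*(\mu,\nu)}\ge c\,A(h),
\]
where the supremum is over all $m$ and all distinct atomic measures $\mu,\nu$ of equal mass on $\ell_m^\infty$.
\end{theorem}

\begin{proof}
For arbitrarily large $n$, there are $3$-regular graphs on a set $V$ of $n$ vertices in which every $S\subset V$ with $|S|\le n/2$ has at least $c|S|$ boundary edges \cite{HLW}. Fix $w>0$ and $l\ge1$. Give $V$ the graph metric truncated at $2l$, and add a point $o$ at distance $l$ from every vertex. Embed this space isometrically in $\ell^\infty_{n+1}$. Let
\[
\mu=w\sum_{x\in V}\delta_x,\qquad\nu=nw\,\delta_o,\qquad\sigma=\mu-\nu .
\]

We first bound the dual cost. Suppose a set $S$ separates exactly $k$ vertices from $o$, so that $|\sigma(S)|=kw$. If $k\le n/2$, then $\min\{kw,t\}$ is at most $C\min\{w,t\}$ times the number of graph edges cut by $S$. Otherwise, it is at most $\frac{2k}n\min\{nw,t\}$. Integrating over the level sets of a potential gives
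\[
\phi_t(\sigma)\le Cn\min\{w,t\}+2l\min\{nw,t\}.
\]
Hence $d_h^*(\mu,\nu)\le Cnh(w)+2lh(nw)$, and
\begin{equation}\label{dualsmall}
\limsup_{n\to\infty}d_h^*(\mu,\nu)/n\le Ch(w).
\end{equation}

Next, a forest $G\in Path(\mu,\nu)$ is a tree containing $o$ and $V$. List $V$ as $x_1,\dots,x_n$ in depth-first order from $o$, with indices taken modulo $n$. An edge of weight $kw$ separates $k$ consecutive points of the list from the others. So it lies on at most $2\min\{k,p\}$ of the $n$ tree paths from $x_i$ to $x_{i+p}$. For $1\le p\le t/w$, this gives
\[
2\M^t(G)\ge w\sum_id(x_i,x_{i+p}).
\]
A ball of radius $r$ in the graph has at most $3\cdot2^r$ vertices. Averaging over $p$, we obtain
\[
R_t(\sigma)\ge cnw\min\{1+\log(t/w),\,l\}\quad\text{for }w\le t<nw .
\]
Also, $R_t(\sigma)\ge\frac twR_w(\sigma)\ge cnt$ for $t<w$. Observe that
\[
w\int_w^\infty\frac{\min\{s,t\}}{s^2}\,ds=\begin{cases}t,&t<w,\\ w(1+\log(t/w)),&t\ge w.\end{cases}
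\]
By proposition \ref{glue} and monotone convergence,
\[
\liminf_{l\to\infty}\,\liminf_{n\to\infty}\frac{d_h(\mu,\nu)}n\ge cw\int_w^\infty\frac{h(s)}{s^2}\,ds .
\]
Compare this with (\ref{dualsmall}), and take the supremum over $w$.
\end{proof}

\begin{corollary}
The costs $d_h$ and $d_h^*$ are comparable, uniformly over all complete separable metric spaces, if and only if $A(h)<\infty$.
\end{corollary}

\begin{example}
If $h'(0+)<\infty$, then $A(h)=\infty$. In particular, $R_t$ is not uniformly comparable to $\phi_t$ for any single $t$. So the integration over $t$ in (\ref{intro}) is essential, and (\ref{key}) has no analogue for $\eps=0$.
\end{example}

\section{The transport dimension of a pair of measures}

\subsection{A dual formula for the dimension}

\begin{definition}
For distinct probability measures $\mu,\nu$ on $X$, let
\[
\dim(\mu,\nu)=\inf_{0<\alpha<1}\Big\{\frac1{1-\alpha}:d_\alpha(\mu,\nu)<\infty\Big\}\in[1,\infty].
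\]
\end{definition}

When $\mu$ has compact support in $\mathbb R^m$ and $\nu$ is a Dirac mass, this is the irrigability dimension of \cite{DS}. For two measures on $\mathbb R^m$, the dimensional distance $D$ of \cite{XV} asks instead that $\mu-\nu$ be a multiple of the difference of two measures which can each be reached from atomic ones. Since the criterion in corollary \ref{finite} depends only on $\mu-\nu$ up to a scalar, we have $\dim(\mu,\nu)\le\max\{D(\mu,\nu),1\}$.

\begin{theorem}\label{dim}
Let $\mu\ne\nu$ be probability measures on $X$, and let $0<\alpha<\beta<1$. Then
\begin{equation}\label{single}
\Phi_\alpha(\mu-\nu)\le d_\alpha(\mu,\nu),\qquad d_\beta(\mu,\nu)\le\frac C{\beta-\alpha}\,\Phi_\alpha(\mu-\nu).
\end{equation}
Moreover,
\[
\dim(\mu,\nu)=\inf_{0<\alpha<1}\Big\{\frac1{1-\alpha}:\Phi_\alpha(\mu-\nu)<\infty\Big\}=\limsup_{t\to0}\frac{\log t}{\log\phi_t(\mu-\nu)} .
\]
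\end{theorem}

\begin{proof}
The first inequality is lemma \ref{weak}. Let $\eps=\min\{1-\alpha,\frac12\}$. Then $h_{t,\eps}(w)\le t^{1-\alpha}w^\alpha$, so (\ref{key}) gives
\[
R_t(\mu-\nu)\le\frac C{1-\alpha}\,t^{1-\alpha}\,\Phi_\alpha(\mu-\nu).
\]
Also, $R_t=R_1$ for $t\ge1$. The second inequality follows from proposition \ref{glue}, because
\[
\int\min\{t,1\}^{1-\alpha}\,d\lambda_\beta(t)=\frac{\beta(1-\alpha)}{\beta-\alpha}.
\]
The first formula for $\dim(\mu,\nu)$ follows from (\ref{single}).

Finally, the integral in corollary \ref{finite} converges if $\phi_t=O(t^\gamma)$ for some $\gamma>1-\alpha$. Conversely, its convergence implies $\phi_t=O(t^{1-\alpha})$, since $\phi_t$ is nondecreasing. We also have $\phi_t\ge t\phi_1>0$ for $t\le1$, and $\phi_t\to0$ as $t\to0$. This proves the second formula.
\end{proof}

\begin{example}
The second inequality in (\ref{single}) has no analogue for $\beta=\alpha$.
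\end{example}

Let $m\ge2$ and $\alpha=1-\frac1m$. Let $\mu$ be Lebesgue measure on $[0,1]^m\subset\mathbb R^m$, and put $\sigma=\mu-\delta_0$. For every Borel set $S$,
\[
|\sigma(S)|^\alpha\le\min\{\mu(S),1-\mu(S)\}^\alpha+2|\sigma(S)| .
\]
A potential satisfies $\sum_i|\nabla f_i|\le m$ almost everywhere. So the relative isoperimetric inequality in the cube and the coarea formula give $\Phi_\alpha(\sigma)<\infty$.

On the other hand, divide the cube into $n^m$ equal open cubes $Q_i$. The functions $f_i=\mathrm{dist}(\cdot,\mathbb R^m\setminus Q_i)$ form a potential. It shows that $\phi_t(\sigma)\ge c_mt^{1/m}$ for $t=n^{-m}$, with $c_m>0$. By corollary \ref{finite}, $d_\alpha(\mu,\delta_0)=\infty$.

Thus slicing with one potential at a time determines the dimension of a pair of measures. To decide whether the cost is finite at the critical exponent, one uses a separate potential for each scale of mass, as in theorem \ref{main}.

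\end{document}
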